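# Efficient Butterfly Factorization Survives One Extra Factor but Not Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Riccietti and Gribonval showed that a product of $J$ butterfly factors of size $N=2^J$ can be factorized in $O(N^2)$ operations. We determine at which depth this tractability ends. With $J+1$ factors, every matrix can still be factorized or rejected in $O(N^2)$ operations. With $J+2$ factors, exact factorization is as hard as solving arbitrary polynomial equations, and it is $\exists\mathbb R$-complete over the reals. Unconditionally, some small-integer matrices have factors that no sequence of arithmetic operations and polynomial-size singular value decompositions can produce. The hardness is robust: it is NP-hard to tell whether a permutation matrix is a product of $J+2$ factors or lies at distance at least $1/7$ from all such products. Hence no polynomial-time algorithm has a finite approximation ratio unless P = NP. The lower bounds hold up to depth $(2-\varepsilon)J$, and analogous ones hold for the kaleidoscope class $\mathcal{BB}^*$.

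## 1. Introduction

Many fast transforms are products of sparse matrices with prescribed supports. Let $N=2^J$, and call *$\ell$-factor* a matrix whose support is included in that of

$$I_{2^{\ell-1}}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes I_{N/2^\ell},\qquad 1\le \ell\le J .$$

A *butterfly matrix* is a product of factors of types $1,\dots,J$, in this order. Zheng, Riccietti and Gribonval [14] proved that such a product determines its factors up to diagonal scalings, provided that the first $J-1$ factors have no zero column and the last $J-1$ have no zero row. Their hierarchical algorithm recovers the factors in $O(N^2)$ operations by singular value decompositions (SVDs).

Most transforms that motivate [14], such as convolutions, are expressed with more than $J$ factors. There are two standard ways to add factors:

1. *Cyclic products.* The class $\mathcal B_L$ consists of the products of $L$ factors of types $1,\dots,J,1,2,\dots$. Up to a relabeling of the outputs, this is the $L$-stage shuffle-exchange network.
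2. *Kaleidoscope matrices* [4]. The class $\mathcal{BB}^*$ consists of the products of factors of types $1,\dots,J,J,\dots,1$.

We write $\mathcal B_L(\mathbb F)$ and $\mathcal{BB}^*(\mathbb F)$ when the factors have entries in a subfield $\mathbb F$ of $\mathbb C$. For each architecture, the exact factorization problem is:

$$\text{given } Z,\ \text{find factors of the prescribed types with product } Z,\ \text{or report that none exist.}\tag{1.1}$$

This paper shows that the $O(N^2)$ bound extends to $\mathcal B_{J+1}$, and that (1.1) is intractable for $\mathcal B_{J+2}$ and $\mathcal{BB}^*$.

### 1.1. Related work

**Butterfly factorization with guarantees.** Le, Zheng, Riccietti and Gribonval [6] extended [14] to *chainable* architectures. For these, membership is characterized by rank conditions, and the best Frobenius error can be approximated within a ratio depending only on the depth. Persson et al. [10] give related guarantees for butterflies of higher rank. These results do not cover the architectures above, and [6] lists the kaleidoscope as non-chainable. We show that such guarantees cannot extend to it unless P = NP.

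**Products of Monarch matrices.** Dao et al. [3] factorize their class $\mathcal{MM}^*$ by simultaneous diagonalization, assuming invertibility and the absence of zeros in the middle blocks. Our Lemma 2.2 is their argument. We show that the problem becomes $\exists\mathbb R$-complete without their assumptions.

**Hardness of factorization.** Two-factor approximation with fixed supports is NP-hard when the supports are part of the input and the accuracy is inverse polynomial [5]. Here the supports depend only on $N$, and the gap is between zero and a constant. Tensor rank is known to encode arbitrary polynomial systems [11, 13]. We obtain this behavior with four paths per matrix entry. The use of additions and inversions as basic constraints comes from [1].

**Permutation routing.** Shen [12] related routing in networks with $k$ extra stages to $2^k$-coloring of a conflict graph, and solved the case $k=1$. Section 3 treats arbitrary matrices for $k=1$. Section 5 builds on the link with coloring, but must also exclude complex factors, which allow cancellations and may be arbitrarily ill-conditioned.

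### 1.2. Summary

Our contributions are the following.

1. Theorem 3.1 solves (1.1) for $\mathcal B_{J+1}$ in $O(N^2)$ operations, with no assumption on $Z$.
2. Theorem 4.1 encodes any polynomial system in $\mathcal B_{J+2}$ and in $\mathcal{BB}^*$. Corollary 4.3 deduces an unconditional obstruction to SVD-based algorithms.
3. Theorem 5.1 gives NP-hardness with a constant gap, even for orthogonal targets and factors.

Section 2 describes the block structure shared by these architectures. Sections 3–5 prove the three results, and section 6 lists open questions. Two proofs are deferred to the appendices.

**Notations.** Indices are bit strings, most significant bit first. An $\ell$-factor thus links only indices that agree outside bit $\ell$. The matrix of a permutation $\pi$ has its ones at $(x,\pi(x))$. A *reversed* butterfly matrix is the transpose of a butterfly matrix. The canonical basis vectors are $e_0,e_1,\dots$, and $E_{ij}=e_ie_j^\top$. The spectral norm is $\|\cdot\|_2$.

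## 2. Block structure of deeper products

### 2.1. The butterfly network

The network of dimension $d$ has nodes $(\ell,z)$ with $0\le\ell\le d$ and $z\in\{0,1\}^d$. There is an arc $(\ell-1,z)\to(\ell,z')$ when $z$ and $z'$ agree outside bit $\ell$. The unique path from $(0,a)$ to $(d,b)$ visits the nodes $(\ell,b_1\dots b_\ell a_{\ell+1}\dots a_d)$. A matrix $K$ is a butterfly matrix exactly when the arcs can be weighted so that $K(a,b)$ is the product of the weights on this path.

The pairs $(a,b)$ whose path visits a node $v$ form a rectangle $R_v\times C_v$. A butterfly matrix has rank at most one on it. The set $C_v$ is the disjoint union of the sets $C_w$ of the two successors of $v$. The same holds for $R_v$ and the two predecessors.

An edge $\{z,z'\}$ of the hypercube $\{0,1\}^d$ in direction $\ell$ acts as a switch. A path *crosses* it if it moves from one endpoint to the other between levels $\ell-1$ and $\ell$. For a set $T$ of edges, let $\Pi_T$ be the butterfly permutation matrix whose $\ell$-th factor exchanges the endpoints of the edges of $T$ in direction $\ell$. Its $2^d$ paths are node-disjoint.

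Conversely, any node-disjoint paths are among the paths of $\Pi_T$, where $T$ is the set of edges that they cross. Indeed, two disjoint paths through a switch either both cross it or both go straight.

### 2.2. Decompositions

Let $1\le k<J$, $r=2^k$ and $d=J-k$. Write an index as $(i,a)$, with a *slot* $i\in\{0,1\}^k$ and a *position* $a\in\{0,1\}^d$. Let $Z_{ab}$ be the $r\times r$ block of $Z$ at positions $(a,b)$. For sets $R,C$ of positions, $Z[R,C]$ is the submatrix formed by the corresponding blocks.

A *$k$-decomposition* of $Z$ consists of $r\times r$ matrices $U_a,V_b$ and $2^d\times2^d$ matrices $K_c$, indexed by *colors* $c\in\{0,1\}^k$, such that

$$Z_{ab}=U_aD_{ab}V_b,\qquad D_{ab}=\operatorname{diag}\big(K_c(a,b)\big)_c .\tag{2.1}$$

**Lemma 2.1.** *We have $Z\in\mathcal B_{J+k}$ if and only if $Z$ has a $k$-decomposition in which all $U_a,K_c,V_b$ are butterfly matrices. We have $Z\in\mathcal{BB}^*$ if and only if it has one with butterfly matrices $U_a$, reversed butterfly matrices $V_b$, and $K_c\in\mathcal{BB}^*$.*

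*Proof.* The first $k$ and the last $k$ factors preserve the position and have independent entries for different positions. The remaining factors preserve the first $k$ bits and have independent entries for different values of these bits. ∎

**Lemma 2.2** (see [3]). *Suppose that the four blocks in*

$$Z_{ab}Z_{a'b}^{-1}Z_{a'b'}Z_{ab'}^{-1}\tag{2.2}$$

*are invertible. In every $k$-decomposition, the columns of $U_a$ form a basis of eigenvectors of (2.2).*

*Proof.* By (2.1), this matrix equals $U_aD_{ab}D_{a'b}^{-1}D_{a'b'}D_{ab'}^{-1}U_a^{-1}$. ∎

This settles the generic case, as shown in Appendix A.

**Proposition 2.3.** *Let $1\le k<J$. A cyclic product of $J+k$ generic complex factors has exactly $2^k$ factorizations up to diagonal scalings. They can be computed with one eigendecomposition and polynomially many arithmetic operations.*

The theorem of [14] needs no genericity. It covers, for instance, all invertible factors. The rest of the paper concerns guarantees of this uniform kind.

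## 3. Factorization with one extra factor

**Theorem 3.1.** *For $J\ge2$, problem (1.1) for $\mathcal B_{J+1}(\mathbb F)$ can be solved with $O(N^2)$ operations. An operation is an arithmetic operation, a zero test, or the extraction of a square root in $\mathbb F$, which may report that none exists. For rational $Z$ and $\mathbb F\in\{\mathbb Q,\mathbb R,\mathbb C\}$, membership is decidable in polynomial time.*

### 3.1. Characterization

Take $k=1$ and $d=J-1$. For a node $v$, let $M_v$ be the row space of $Z[R_v,C_v]$. These are the nested spaces of classical butterfly algorithms [8]. Along an arc $v\to w$, restriction to the columns of $Z[R_w,C_w]$, written $f\mapsto f|_w$, maps $M_v$ into $M_w$.

**Lemma 3.2.** *We have $Z\in\mathcal B_{J+1}(\mathbb F)$ if and only if every node $v$ carries two vectors $f_v^0,f_v^1$, indexed by the columns of $Z[R_v,C_v]$, such that*

- *(a) $f_v^c|_w\in\mathbb F f_w^c$ for every arc $v\to w$ and every color $c$;*
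- *(b) $M_v\subseteq\operatorname{span}(f_v^0,f_v^1)$ for every $v$.*

*Proof.* Suppose $Z=X^{(1)}\cdots X^{(J+1)}$. For $v=(\ell,z)$, let $f_v^c$ be row $(c,z)$ of $X^{(\ell+2)}\cdots X^{(J+1)}$. It is supported on the positions $C_v$. It is a combination of the vectors $f_w^c$ of the two successors, whose supports are disjoint. This gives (a).

A row of $Z$ at position $a$ is a combination of the $f_v^c$ over the nodes $v$ of level $\ell$ with $a\in R_v$. Their sets $C_v$ are disjoint, which gives (b).

Conversely, the vectors at level $d$ define the rows of the $V_b$. The scalars in (a) are the arc weights of $K_c$, and (b) at level $0$ defines the $U_a$. ∎

Assume that $\dim M_v\le2$ for all $v$. Call $v$ *full* if $\dim M_v=2$, and call an arc *live* if its map $M_v\to M_w$ is nonzero.

**Definition 3.3.** The *core* is the set of nodes lying on a directed path of live arcs, possibly of length zero, whose two ends are full. A *splitting* is a family of decompositions $M_v=M_v^0\oplus M_v^1$ over the core, with $\dim M_v^c\le1$, such that every arc $v\to w$ within the core maps $M_v^c$ into $M_w^c$.

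**Proposition 3.4.** *We have $Z\in\mathcal B_{J+1}(\mathbb F)$ if and only if all $M_v$ have dimension at most two and a splitting exists.*

*Proof. Necessity.* Take the vectors of Lemma 3.2. At a full node they form a basis of $M_v$, and we set $M_v^c=\mathbb Ff_v^c$. By (a), arcs between full nodes respect this choice.

Call *bridge* a live path of length at least two whose ends are full and whose interior nodes are not. On a bridge from $v$ to $w$, the interior spaces are lines, so the composite map $M_v\to M_w$ has rank one. It sends each $f_v^c$ to a multiple of $f_w^c$, so exactly one color $c$ survives. The kernel of the first arc is then $M_v^{1-c}$, and the image of the last arc is $M_w^c$.

The color of a bridge is therefore determined by its first arc, and also by its last arc. Two bridges with a common interior node can be spliced there, so they have the same color. Give each non-full core node $u$ the color $c$ of the bridges through it, and set $M_u^c=M_u$, $M_u^{1-c}=0$. Every live arc of the core with a non-full endpoint lies on a bridge. Hence this is a splitting.

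*Sufficiency.* On the core, let $f_v^c$ generate $M_v^c$. Call a node *terminal* if no live path leads from it to a full node. At a terminal node, let both $f_v^0$ and $f_v^1$ generate $M_v$.

A live arc leaving the core ends at a terminal node, and so does a live arc starting at a terminal node. Thus (a) holds on all arcs that start at core or terminal nodes.

Treat the other nodes by decreasing level. Such a node $v$ has level less than $d$, and $M_v$ is a line $\mathbb Fg$. For each successor $w$, use (b) to write $g|_w=\lambda_w^0f_w^0+\lambda_w^1f_w^1$, and define $f_v^c|_w=\lambda_w^cf_w^c$. Then (a) holds, and $g=f_v^0+f_v^1$ gives (b). ∎

### 3.2. Algorithm and complexity bound

*Proof of Theorem 3.1.* We proceed in four steps.

*Step 1: row spaces.* The space $M_w$ is spanned by the restricted bases of its two predecessors. Compute bases and arc maps level by level, and reject if a dimension exceeds two. At level $\ell$, each of the $N/2$ nodes requires elimination on at most four vectors of length $N/2^\ell$. The total cost is $O(N^2)$. Two graph searches then give the core.

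*Step 2: pairs of lines.* Group the full nodes into *clusters*, the connected components formed by the arcs of rank two. A spanning tree identifies the spaces of a cluster with a single plane. On this cluster, a splitting is an ordered pair of distinct lines of the plane. Each rank-two arc outside the tree gives an automorphism that must fix both lines.

All other live arcs $v\to w$ of the core have rank one. Such an arc respects the decompositions exactly when

$$\text{its kernel is }M_v^{1-c}\text{ and its image is }M_w^c,\ \text{ for some }c.\tag{3.1}$$

*Mark* its kernel if $v$ is full, and its image if $w$ is full.

In each cluster, choose an unordered pair of lines that includes all marked lines and whose members are fixed by all the automorphisms. Reject if there is none. If some automorphism is not scalar, its eigenlines are the only candidate, and one square root finds them. Otherwise any pair including the marked lines will do.

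*Step 3: colors.* One bit remains for each cluster, to order its pair, and one for each non-full core node. Each condition (3.1) is an equation modulo two in at most two of these bits. A graph search solves this system or rejects.

The choice of pairs in Step 2 does not affect solvability. Indeed, within a cluster, (3.1) involves only the colors of the marked lines. For any valid pair, its two orders realize all assignments of distinct colors to distinct marked lines.

*Step 4: factors.* Build the vectors of Proposition 3.4 and read off the factors by Lemma 3.2. This costs $O(N^2)$, as in Step 1. Steps 2 and 3 cost $O(N\log N)$.

For rational $Z$, choose the bases among restricted rows of $Z$. All matrices and marked lines in Steps 1 and 2 then have polynomial bit size. Irrational eigenlines are acceptable only in a cluster without marked lines. There it suffices to test a discriminant and to check that the automorphisms commute. Membership is thus decided in polynomial time. ∎

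## 4. Universality with two extra factors

### 4.1. Statement and consequences

An *elementary system* consists of equations of the forms $x=1$, $x+x'=x''$ and $xx'=x''$. By naming intermediate results, any system of integer polynomial equations can be made elementary in polynomial time.

**Theorem 4.1.** *There is a constant $C_0$ with the following property. Let $\Phi$ be an elementary system of $s$ equations, let $k\ge2$, and let $2^{J-k}\ge C_0s^2$. One can compute in time polynomial in $N$ a matrix $Z\in\{0,1,\dots,2^k\}^{N\times N}$ such that, for every subfield $\mathbb F\subseteq\mathbb C$, the following are equivalent:*

1. *$\Phi$ has a solution in $\mathbb F$;*
2. *$Z\in\mathcal B_{J+k}(\mathbb F)$;*
3. *$Z\in\mathcal{BB}^*(\mathbb F)$;*
4. *$Z$ has a $k$-decomposition over $\mathbb F$.*

Call a polynomial-time computable function $k=k(J)$ *moderate* if $2\le k\le(1-\varepsilon)J$ for some $\varepsilon>0$ and all large $J$. Every constant $k\ge2$ is moderate.

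**Corollary 4.2.** *For moderate $k$, deciding whether a rational matrix belongs to $\mathcal B_{J+k}(\mathbb F)$ is polynomial-time equivalent to deciding whether integer polynomial equations have a common solution in $\mathbb F$. The same holds for $\mathcal{BB}^*(\mathbb F)$. For $\mathbb F=\mathbb R$, both problems are $\exists\mathbb R$-complete.*

*Proof.* Theorem 4.1 applies with $N$ polynomial in $s$. Conversely, membership is a polynomial system in the entries of the factors and of their partial products. ∎

For $k=J/2$, condition 4 describes the class $\mathcal{MM}^*$ of [3], so the corollary also holds for that class. For $\mathbb F=\mathbb Q$, these problems are equivalent to Hilbert's tenth problem over $\mathbb Q$, whose undecidability is announced in the preprint [9].

**Corollary 4.3.** *There is $\gamma>0$ such that, for all large $J$, there are a prime $p\ge2^{\gamma\sqrt N}$ and a matrix*

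$$Z\in\{0,\dots,4\}^{N\times N}\cap\mathcal B_{J+2}(\mathbb R)\cap\mathcal{BB}^*(\mathbb R)$$

*with the following property. If $\mathbb F\subseteq\mathbb C$ is obtained from $\mathbb Q$ by finitely many extensions, each of degree less than $p$, then $Z$ has no factorization of either kind over $\mathbb F$.*

*Proof.* Repeated squaring writes $x^p=2$ as $O(\log p)$ elementary equations. By Bertrand's postulate, Theorem 4.1 applies with $k=2$ and a prime of the stated size. Every root of $x^p-2$ has degree $p$ over $\mathbb Q$, whereas $p$ does not divide $[\mathbb F:\mathbb Q]$. ∎

Consider an exact algorithm that uses arithmetic, conjugation, and eigendecompositions or SVDs of size less than $p$, with bases of eigenspaces obtained by elimination and orthonormalization. On rational input it stays in such a field. It therefore cannot factorize $Z$ in any finite number of steps.

### 4.2. Two lemmas

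The first lemma is proved in Appendix B.

**Lemma 4.4.** *From $\Phi$ one can compute in polynomial time a system $\Psi$ of $O(s)$ equations of the forms*

$$\text{(C) } y=1,\qquad\text{(A) } y_1+y_2=y_3,\qquad\text{(R) } 1/y'=1/y+1 .$$

*The variables within each equation are distinct, and each variable occurs in some equation (A). If $\Psi$ is solvable in $\mathbb F$, so is $\Phi$. If $\Phi$ is solvable in $\mathbb F$, then $\Psi$ has a solution in $\mathbb F$ with $y_2\ne0$ in every equation (A).*

**Lemma 4.5.** *Let $d\ge2$, $h=\lfloor d/2\rfloor$, $A=\{0\}^{d-h}\times\{0,1\}^h$ and $B=\{0,1\}^h\times\{0\}^{d-h}$. Every matrix supported on $A\times B$ is a butterfly matrix.*

*Proof.* Give weight one to the arcs on paths from $A$ to $B$, and weight zero to the others. At level $h$, the path from $(0,\alpha)$ to $(\beta,0)$ visits $(\beta,0^{d-2h},\alpha)$, which no other path from $A$ to $B$ visits. Replace the weight of its arc into this node by the desired entry. ∎

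### 4.3. Proof of Theorem 4.1

By Lemma 2.1, each of conditions 2 and 3 implies condition 4. We construct $Z$, prove that 4 implies 1, and then prove that 1 implies 2 and 3.

**Construction.** Identify slots and colors with $0,\dots,r-1$. Choose distinct row positions in $A$: two positions $a_0,a_1$, and one for each equation (A) or (R). Choose distinct column positions in $B$: two positions $b_0,b_1$, and a position $b_y$ for each variable $y$ of $\Psi$. This is possible if $C_0$ is large. All blocks not listed below are zero.

- Set $Z_{a_0b_0}=Z_{a_0b_1}=Z_{a_1b_0}=I$ and $Z_{a_1b_1}=\operatorname{diag}(1,\dots,r)$.
- For a variable $y$, set $Z_{a_0b_y}=I-E_{00}$. Add $E_{01}+E_{02}$ to this block if $\Psi$ contains $y=1$.
- For the position $a$ of an equation (A), set $Z_{ab_0}=I-E_{00}-E_{11}$ and
$$Z_{ab_{y_j}}=z_je_1^\top+E_{12},\qquad (z_1,z_2,z_3)=(e_1,\ e_2,\ e_1+e_2).$$
- For the position $a$ of an equation (R), set $Z_{ab_0}=I-E_{22}$ and
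$$Z_{ab_y}=E_{01}+E_{22},\qquad Z_{ab_{y'}}=E_{01}+E_{22}+E_{02}.$$

**A decomposition gives a solution.** By Lemma 2.2, the columns of $U_{a_0}$ form an eigenbasis of $\operatorname{diag}(1,\dots,r)$. After a global permutation of the colors, $U_{a_0}$ is thus diagonal and invertible. Since $Z_{a_0b_0}=I$, so is $V_{b_0}$.

Consequently, each nonzero column of $Z_{ab_0}$ is a nonzero multiple of the same column of $U_a$. Likewise, each nonzero row of $Z_{a_0b}$ is a nonzero multiple of the same row of $V_b$. Absorbing scalars into the matrices $D_{ab}$, we may assume equality in both cases. In particular, row $c$ of $V_{b_y}$ is $e_c^\top$ for $c\ge1$. Denote its row $0$ by $v_y^\top$.

Consider the position $a$ of an equation (A). The columns of $U_a$ are $u_0,u_1,e_2,\dots,e_{r-1}$ for some vectors $u_0,u_1$. For each $j$, equation (2.1) provides scalars $\delta_c$ with

$$\delta_0u_0v_{y_j}^\top+\delta_1u_1e_1^\top+\sum_{c\ge2}\delta_cE_{cc}=z_je_1^\top+E_{12}.\tag{4.1}$$

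Entry $(1,2)$ reads $\delta_0u_0(1)v_{y_j}(2)=1$. Since every variable occurs in an equation (A), we may assign to each variable the value

$$y:=v_y(1)/v_y(2).$$

The equations (C) then hold. Rescale $u_0$ so that $u_0(1)=1$. Column $1$ of (4.1) gives $z_j\in y_ju_0+\mathbb Fu_1$. The span of $u_0,u_1$ therefore contains $e_1$ and $e_2$, so these two vectors are independent. Now $z_1+z_2=z_3$ implies $y_1+y_2=y_3$.

Consider the position $a$ of an equation (R). Column $c$ of $U_a$ is $e_c$ for $c\neq 2$, and we denote column $2$ by $u_2$. Then

$$Z_{ab_y}=\delta_0e_0v_y^\top+\delta_2u_2e_2^\top+\sum_{c\ne0,2}\delta_cE_{cc}.\tag{4.2}$$

Entries $(0,1)$ and $(2,2)$ give $\delta_0v_y(1)=1$ and $\delta_2u_2(2)=1$. Hence $y\ne0$, and entry $(0,2)$ gives $1/y+u_2(0)/u_2(2)=0$. The same computation for $y'$ gives $1/y'+u_2(0)/u_2(2)=1$. So (R) holds, and $\Phi$ is solvable by Lemma 4.4.

**A solution gives both factorizations.** Take a solution of $\Psi$ as in Lemma 4.4. The indices $0,1$ differ only in bit $k$, and the indices $0,2$ differ only in bit $k-1$. Set

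$$V_{b_y}=(I+E_{02})(I-E_{00}+yE_{01})=(I+yE_{01})(I-E_{00}+E_{02}).$$

This matrix is both a butterfly and a reversed butterfly matrix. It has $v_y=ye_1+e_2$, and its other rows are those of $I$.

For an equation (A), put

$$\beta=(1-y_1)/y_2,\qquad u_0=e_1+\beta e_2,\qquad u_1=y_2e_1-y_1e_2 .$$

The matrix with columns $u_0,u_1,e_2,\dots,e_{r-1}$ is the butterfly matrix

$$U_a=(I-E_{00}+E_{20})\left(\begin{pmatrix}\beta&-y_1\\1&y_2\end{pmatrix}\oplus I_{r-2}\right).$$

Equation (4.1) holds with $\delta_0=1$, $\delta_2=-\beta$, $\delta_c=0$ for $c\ge3$, and $\delta_1=\beta,\,-1,\,\beta-1$ for $j=1,2,3$ respectively.

For an equation (R), take the butterfly matrix $U_a=I-E_{02}/y$. Equation (4.2) holds with $\delta_0=1/y$, $\delta_2=1$ and the other coefficients zero. For $Z_{ab_{y'}}$, take $\delta_0=1/y'$ instead.

Let all other $U_a,V_b$ be identities. The remaining listed blocks then have the form (2.1). For each zero block take $D_{ab}=0$. Every $K_c$ is supported on $A\times B$, so it is a butterfly matrix by Lemma 4.5, and in particular belongs to $\mathcal{BB}^*$. Lemma 2.1 concludes the proof. ∎

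## 5. Robust hardness for orthogonal matrices

The matrices of section 4 have zero rows, and the argument concerns exact equality. The next theorem removes both limitations. Its positive instances satisfy the non-degeneracy assumption of [14].

**Theorem 5.1.**

*(a) Let $k$ be moderate. Given a permutation matrix $Z$, it is NP-hard to distinguish between the following cases:*

- *$Z\in\mathcal B_{J+k}$, with factors that are permutation matrices;*
- *$\|Z-\hat Z\|_2\ge1/7$ for all $\hat Z\in\mathcal B_{J+k}(\mathbb C)$.*

*(b) Given an orthogonal matrix $Z$ with entries in $\{0,1,\pm1/4\}$, it is NP-hard to distinguish between the following cases:*

- *$Z\in\mathcal{BB}^*$, with real orthogonal factors;*
- *$\|Z-\hat Z\|_2\ge1/97$ for all $\hat Z\in\mathcal{BB}^*(\mathbb C)$.*

In each first case the optimal error is zero. Unless P = NP, no polynomial-time algorithm therefore approximates the optimal spectral or Frobenius error within any function of $N$. Part (a) also shows that it is NP-complete to decide whether a permutation can be routed through $J+2$ shuffle-exchange stages.

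Both reductions start from 4-colorability of a graph $G$ of maximum degree at most six. This problem is NP-hard: 4-edge-colorability of 4-regular graphs is NP-complete [7], and their line graphs are 6-regular.

### 5.1. Rounding a decomposition

We extract integers from an approximate factorization through eigenvalues, which do not depend on the conditioning of the factors. The products $K_c(a,b)K_c^{-1}(b,a)$ used below form Bristol's relative gain array [2].

Let $Z$ be real orthogonal, let $\theta>0$, and let $\hat Z$ have a $k$-decomposition with middle matrices $K_c$. Put $\Gamma(R,C)=Z[R,C]\,Z[R,C]^\top$. Call a nonempty rectangle $R\times C$ *good* if every $K_c[R,C]$ has rank at most one and all eigenvalues of $\Gamma(R,C)$ lie in $\theta\mathbb Z$.

**Lemma 5.2.** *If $\|Z-\hat Z\|_2<\theta/(6+\theta)$, there are integers $n_c(R,C)\ge0$, defined on good rectangles, such that:*

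- *(i) the nonzero numbers among the $\theta n_c(R,C)$ are the nonzero eigenvalues of $\Gamma(R,C)$, with multiplicity;*
- *(ii) each $n_c$ is additive when a good rectangle is partitioned into two good rectangles.*

*Proof.* Put $\eta=\|Z-\hat Z\|_2<1$. Then $\hat Z$ is invertible, hence so are all $U_a,K_c,V_b$. Define

$$\tau_c(R,C)=\sum_{a\in R,\ b\in C}K_c(a,b)\,K_c^{-1}(b,a).$$

In the product $\hat\Gamma=\hat Z[R,C]\,\hat Z^{-1}[C,R]$, the matrices $V_b$ cancel. Thus $\hat\Gamma$ is similar to $\bigoplus_cK_c[R,C]\,K_c^{-1}[C,R]$. On a good rectangle, the $c$-th summand has rank at most one and trace $\tau_c$. The spectrum of $\hat\Gamma$ therefore consists of the $\tau_c$ and of zeros.

We have $\|\hat Z^{-1}\|_2\le1/(1-\eta)$ and $\|\hat Z^{-1}-Z^\top\|_2\le\eta/(1-\eta)$. Hence

$$\|\hat\Gamma-\Gamma\|_2\le\frac{2\eta}{1-\eta}<\frac\theta3 .$$

Since $\Gamma$ is symmetric, the Bauer–Fike theorem places the eigenvalues of $\Gamma+t(\hat\Gamma-\Gamma)$, $0\le t\le1$, in the open discs of radius $\theta/3$ around the eigenvalues of $\Gamma$. Distinct discs are disjoint. By continuity, the number of eigenvalues in each disc does not depend on $t$.

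Let $\theta n_c$ be the center of the disc containing $\tau_c$. This gives (i). For (ii), $\tau_c$ is additive, and the three rounding errors sum to less than $\theta$. ∎

**Corollary 5.3.** *Let $Z$ be a permutation matrix at spectral distance less than $1/7$ from $\mathcal B_{J+k}(\mathbb C)$. Let $\mu(a,b)$ be the number of ones in $Z_{ab}$. There are sets $T_c$ of hypercube edges such that $\mu=\sum_c\Pi_{T_c}$.*

*Proof.* Take $\theta=1$. Each $\Gamma(R,C)$ is diagonal with entries in $\{0,1\}$. Every nonempty subrectangle of a rectangle $R_v\times C_v$ is therefore good, and $n_c\in\{0,1\}$. By (i), $\sum_cn_c(a,b)=\mu(a,b)$. Repeated use of (ii) gives

$$\sum_{(a,b)\in R_v\times C_v}n_c(a,b)=n_c(R_v,C_v)\le1 .$$

For each $c$, the paths with $n_c(a,b)=1$ are thus node-disjoint, so there are at most $2^d$ of them. There are $r2^d$ paths in total. Each color therefore has exactly $2^d$, and they are all the paths of some $\Pi_{T_c}$. ∎

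The positive instances use the following fact.

**Lemma 5.4.** *For distinct $c,c'\in\{0,1\}^2$, there is a permutation $\sigma$ of $\{0,1\}^2$ with $\sigma(00)=c$ and $\sigma(11)=c'$, such that both $\sigma$ and $\sigma^{-1}$ are butterfly matrices with permutation factors.*

*Proof.* Work modulo two. Let $\sigma(x)=c+Lx$, where $Lx$ is $(x_1,x_2)$, $(x_1+x_2,x_2)$ or $(x_1,x_1+x_2)$. One of these choices has $L(1,1)=c+c'$. Each such map can be performed by updating the first bit and then the second. Since $L^2=I$, the inverse has the same form. ∎

### 5.2. Proof of Theorem 5.1(a)

Let $G'$ be the Cartesian product of $G$ with the complete graph on four vertices. We use two classical facts. If $\chi$ is a 4-coloring of $G$, then $(g,j)\mapsto\chi(g)+j \bmod 4$ is one of $G'$. Conversely, an independent set of size $|V(G)|$ in $G'$ contains one pair $(g,j)$ for each $g$, and so defines a 4-coloring of $G$.

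**Construction.** Label the vertices of $G'$ by distinct strings in $\{0,1\}^m$, with $m$ minimal. Choose $J=O(m)$ such that $d=J-k\ge2m+1$. Then $N$ is polynomial in the size of $G$. We use positions in $\{0,1\}^m\times\{0,1\}^m\times\{0,1\}$, padded with zeros.

For a vertex $g$ of $G'$, the *piece* $Q_g$ is the subgraph of the hypercube formed by:

- the two subcubes $\{(g,\cdot,0)\}$ and $\{(\cdot,g,1)\}$, with all their edges;
- the edges $\{(g,h,0),(g,h,1)\}$, where $h=g$ or $h$ is adjacent to $g$.

The pieces are connected and edge-disjoint. A position lies in more than one piece only if it is $(g,h,1)$ with $g,h$ adjacent. It then lies in exactly $Q_g$ and $Q_h$.

For $a\in Q_g$, choose $\iota_g(a)\in\{00,11\}$, with different values for two pieces sharing $a$. Let $\pi_g$ be the permutation of the vertices of $Q_g$ given by $\Pi_{E(Q_g)}$. Let $Z$ be the permutation

$$(i,\iota_g(a),a)\ \mapsto\ \big(i,\iota_g(\pi_g(a)),\pi_g(a)\big),\qquad i\in\{0,1\}^{k-2},\ a\in Q_g,$$

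which fixes all other indices.

**A coloring gives a factorization.** Let $\chi:V(G')\to\{0,1\}^2$ be a proper coloring. By Lemma 5.4, choose $\sigma_a$ with $\sigma_a(\iota_g(a))=\chi(g)$ for every piece containing $a$. Put $U_a=I_{r/4}\otimes\sigma_a$ and $V_a=U_a^{-1}$.

For a color $(i,c)$, put $K_{(i,c)}=\Pi_T$, where $T$ is the union of the edge sets of the pieces with $\chi(g)=c$. These pieces are vertex-disjoint. So $\Pi_T$ acts as $\pi_g$ on each of them and fixes the other positions. An unused slot at $a$ is sent to a color whose matrix fixes $a$, and is then restored by $V_a$. Hence (2.1) holds, with permutation factors.

**An approximation gives a coloring.** Suppose that the distance is less than $1/7$, and take the sets $T_c$ of Corollary 5.3. Apart from straight paths, $\mu$ counts $r/4$ copies of each path $a\to\pi_g(a)$. Each such path crosses edges of a single piece.

For an edge $e$, let $\kappa(e)=\{c:e\in T_c\}$. An edge of a set $T$ is crossed by exactly two paths of $\Pi_T$, and other edges by none. Counting crossings gives $|\kappa(e)|=r/4$ on the pieces and $\kappa(e)=\emptyset$ elsewhere.

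Call two edges of $T$ at a vertex $z$ *consecutive* if no edge of $T$ at $z$ has a direction between theirs. The path of $\Pi_T$ that enters $z$ through the earlier edge then crosses the later one.

If $e,e'$ are consecutive in $E(Q_g)$, then $r/4$ copies of one path cross both. These copies have distinct colors, so $\kappa(e)=\kappa(e')$. By connectedness, $\kappa$ has a constant value $\kappa_g$ on $Q_g$.

Let $g,h$ be adjacent, and suppose $c\in\kappa_g\cap\kappa_h$. At the vertex $(g,h,1)$, the set $T_c$ contains edges of both pieces. It therefore contains two consecutive edges from different pieces. Some path counted by $\mu$ crosses both, which is impossible.

The $r$ sets $\{g:c\in\kappa_g\}$ are thus independent in $G'$. Their average size is $|V(G')|/4=|V(G)|$, so $G$ is 4-colorable. ∎

### 5.3. Proof of Theorem 5.1(b)

**Construction.** Take $k=2$. Label the vertices of $G$ by distinct strings in $\{0,1\}^m$, with $m$ minimal. Greedily label its edges by $\{0,1\}^4$ so that incident edges receive different labels. Positions are triples in $\{0,1\}^m\times\{0,1\}^m\times\{0,1\}^5$.

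For a vertex $g$ and $t\in\{0,1\}^5$, put $\rho(g,t)=\min(g,h)$ if $t=(0,j)$ and an edge $gh$ has label $j$. Put $\rho(g,t)=g$ otherwise. The *ports* of $g$ are the 32 positions

$$a_g(t)=(0,\rho(g,t),t).$$

A port is a *front* port if $t$ starts with $0$, and a *back* port otherwise. Two vertices share a port exactly when they are adjacent. Back ports are never shared, and no port belongs to three vertices.

Choose slots $\iota_g(a)\in\{00,11\}$, different for two vertices sharing the port $a$. Let

$$W=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes H^{\otimes4},\qquad H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

For each $g$, the matrix $Z$ acts as $W$ on the 32 indices $(\iota_g(a),a)$ with $a=a_g(t)$. It is the identity on all other indices.

**A coloring gives a factorization.** Let $\chi$ be a proper coloring, and fix a color $c$. The paths from $a_g(t)$ to $(g,0,t)$, for $\chi(g)=c$, are node-disjoint. Indeed, such a path keeps $t$ throughout, keeps $\rho(g,t)$ up to level $m$, and carries $g$ from level $m$ on. These paths belong to some $\Pi_T$ whose last five factors are identities.

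Let $W_c$ act as $W$ on each set $\{(g,0,\cdot)\}$ with $\chi(g)=c$, and as the identity elsewhere. It is a product of orthogonal factors of the last five types. Hence $K_c=\Pi_TW_c\Pi_T^\top$ belongs to $\mathcal{BB}^*$. It acts as $W$ on the ports of each vertex of color $c$, and as the identity elsewhere.

Choose $\sigma_a$ as in section 5.2, and put $U_a=\sigma_a$ and $V_a=U_a^\top$. Then (2.1) holds, with orthogonal factors.

**An approximation gives a coloring.** Apply Lemma 5.2 with $\theta=1/16$, for which $\theta/(6+\theta)=1/97$. The rank condition is automatic when $|R|=1$ or $|C|=1$.

For a front port $a$ and a back port $b$ of $g$, the block $Z_{ab}$ has a single nonzero entry, equal to $\pm1/4$. By (i), there is one color $c(a,b)$ with $n_c(a,b)=1$, and the other colors have $n_c(a,b)=0$.

Adding a second front port or a second back port of $g$ gives a rectangle whose only nonzero eigenvalue is $2\theta$. By (i) and (ii), its two pairs have the same color. So $c(a,b)$ depends only on $g$, and we call it $\chi(g)$.

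Finally, let $g,h$ share the port $a$, and let $b,b'$ be back ports of $g,h$ respectively. The two nonzero entries of $Z[\{a\},\{b,b'\}]$ lie in different rows and columns. The nonzero eigenvalues are therefore $\theta,\theta$. By (i) and (ii), $\chi(g)\ne\chi(h)$, so $G$ is 4-colorable. ∎

## 6. Conclusion

The quadratic cost obtained in [14] persists with $J+1$ factors. With $J+2$ factors, exact factorization is intractable, and so is approximation within any ratio. The following questions remain open.

**Approximation with one extra factor.** Theorem 3.1 uses exact zero tests. We do not know whether the distance to $\mathcal B_{J+1}$ can be approximated within a moderate ratio in polynomial time.

**Deeper products.** Our reductions need $J-k$ to be proportional to $J$. They do not cover products of two full butterfly matrices, or the classes $(\mathcal{BB}^*)^W$ with $W\ge2$.

**Invertible targets.** Theorem 5.1 gives NP-hardness for invertible matrices, while Theorem 4.1 uses singular factors. The restriction to invertible matrices may belong to NP.

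## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow, *The art gallery problem is ∃ℝ-complete*, J. ACM, 69 (2022).

[2] E. Bristol, *On a new measure of interaction for multivariable process control*, IEEE Trans. Automat. Control, 11 (1966).

[3] T. Dao et al., *Monarch: Expressive structured matrices for efficient and accurate training*, ICML, 2022, arXiv:2204.00595.

[4] T. Dao et al., *Kaleidoscope: An efficient, learnable representation for all structured linear maps*, ICLR, 2020, arXiv:2012.14966.

[5] Q.-T. Le, E. Riccietti, and R. Gribonval, *Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support*, SIAM J. Matrix Anal. Appl., 44 (2023), arXiv:2112.00386.

[6] Q.-T. Le, L. Zheng, E. Riccietti, and R. Gribonval, *Butterfly factorization with error guarantees*, arXiv:2411.04506, 2024.

[7] D. Leven and Z. Galil, *NP completeness of finding the chromatic index of regular graphs*, J. Algorithms, 4 (1983).

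[8] M. O'Neil, F. Woolfe, and V. Rokhlin, *An algorithm for the rapid evaluation of special function transforms*, Appl. Comput. Harmon. Anal., 28 (2010).

[9] OpenAI, *Hilbert's tenth problem over the rational numbers*, preprint, github.com/openai/math, 2026.

[10] D. Persson, P. G. Beckman, T. Chen, D. Halikias, and C. Musco, *A recursive butterfly factorization with optimality guarantees*, arXiv:2607.29361, 2026.

[11] M. Schaefer and D. Štefankovič, *The complexity of tensor rank*, Theory Comput. Syst., 62 (2018).

[12] X. Shen, *An optimal O(N lg N) algorithm for permutation admissibility to extra-stage cube-type networks*, IEEE Trans. Comput., 44 (1995).

[13] Y. Shitov, *How hard is the tensor rank?*, arXiv:1611.01559, 2016.

[14] L. Zheng, E. Riccietti, and R. Gribonval, *Efficient identification of butterfly sparse matrix factorizations*, SIAM J. Math. Data Sci., 5 (2023), arXiv:2110.01230.

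## Appendix A. Proof of Proposition 2.3

Generic factors are invertible and have no zero inside their supports. All $U_a,K_c,V_b$ are then invertible without zero entries, and all blocks $Z_{ab}$ are invertible.

The eigenvalues of (2.2) are the cross-ratios

$$\frac{K_c(a,b)K_c(a',b')}{K_c(a',b)K_c(a,b')}.$$

Some cross-ratio is a nonconstant function of the arc weights: all equal one for the all-ones matrix, but not for an invertible matrix. The $K_c$ have independent weights, so the corresponding matrix (2.2) generically has simple spectrum.

Consider a second factorization, denoted with primes. Lemma 2.2 gives $U_a'=U_aP\Lambda_a$ for one position $a$, with $P$ a permutation matrix and $\Lambda_a$ invertible diagonal. Equation (2.1) then gives $V_b'=\Lambda_b'P^\top V_b$ for all $b$, and in turn $U_a'=U_aP\Lambda_a$ for all $a$, with the same $P$.

Take an invertible butterfly matrix of size $2^k$ without zero entries. Restrict its column $c$ to the rows $\{0,1\}^j\times\{0\}^{k-j}$. The result is a nonzero multiple of column $c_1\dots c_j$ of an invertible block of the product of the first $j$ factors. Two restricted columns are thus proportional exactly when their indices agree in bits $1,\dots,j$. Similarly, two rows restricted to the columns $\{0\}^{j-1}\times\{0,1\}^{k-j+1}$ are proportional exactly when their indices agree in bits $j,\dots,k$.

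Apply this to $U_a,U_a'$ and to $V_b,V_b'$. The permutation $P$ preserves both equivalence relations. It hence preserves the relation that they generate, which is agreement in bit $j$. As this holds for every $j$, $P$ is a translation $c\mapsto c+t$ modulo two.

Every translation occurs, because flipping bit $j$ in all inner indices between the two $j$-factors preserves the supports and the product. Different translations are inequivalent under scaling, since $U_a$ is invertible. If $P=I$, we can absorb the diagonal matrices and assume $U_a'=U_a$, $V_b'=V_b$ and $K_c'=K_c$. The uniqueness theorem of [14], applied to each of these butterfly matrices, shows that the two factorizations are equivalent. There are therefore exactly $2^k$ classes.

To compute them, find a matrix (2.2) with nonzero discriminant and diagonalize it. Equation (2.1) yields all $U_a,V_b,K_c$, up to scalings and a common permutation of the colors. The proportionality tests label the colors up to translation. The algorithm of [14] then factorizes each of these matrices. Its blocks have rank exactly one, so it needs only arithmetic operations. ∎

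## Appendix B. Proof of Lemma 4.4

Introduce a variable equal to one by (C). At first we allow arbitrary additions, which express sums and differences through fresh variables.

*Inversion.* The equations

$$y+1=z,\qquad y'+z'=1,\qquad 1/y'=1/y+1$$

imply $zz'=(1+y)(1-y')=1$. They are solvable for every $z\notin\{0,1\}$.

*Multiplication.* Let $q(z)=z^2+z$. A special case of Hua's identity reads

$$q(z)=\big(z^{-1}-(z+1)^{-1}\big)^{-1}.$$

A constant number of equations thus forces a variable to equal $q(z)$, and these equations are solvable for all but finitely many $z$. Replace each equation $xx'=x''$ by

$$q(t+x+x')+q(t)=q(t+x)+q(t+x')+x''+x'',$$

where $t$ is fresh. This is equivalent to $2xx'=2x''$. Since $\mathbb F$ is infinite, $t$ can be chosen so that the four arguments avoid the exceptional values.

*Additions.* For each variable $y$ that occurs in no addition, add the equation $y+y=\tilde y$ with $\tilde y$ fresh. Finally, replace every addition $x+x'=x''$ by

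$$x'+t=w,\qquad x+w=w',\qquad x''+t=w',$$

with fresh $t,w,w'$. These three equations imply the original one, and each involves three distinct variables. Any solution of the original equation extends to them with $t\notin\{0,-x'\}$. The second summands $t,w,t$ are then nonzero.

Each equation of $\Phi$ produces a bounded number of equations, so $\Psi$ has $O(s)$ equations. ∎
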